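# Generalized Erasure Channels Are the Only Channels over Finite Abelian Groups Whose Polar Transforms Stay Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai and Iwata showed that their generalized erasure channels are closed under the polar transformation, so that all virtual channels need only boundedly many output symbols. We prove a quantitative converse. Consider a finite-output channel whose input alphabet is an abelian group of order $q$, and the kernel $(u_1+\gamma u_2,u_2)$, where $\gamma$ is an integer coprime to $q$. If every posterior distribution is uniform on a coset, the known recursion applies. Otherwise, for all large $N=2^n$, a proportion of the $N$ virtual channels that is bounded away from zero need at least $\exp(N/(\log N)^C)$ output symbols, where $C$ depends only on $q$. This holds for every replacement channel that preserves the $\alpha$-mutual informations. For $\gamma=1$ the proportion tends to one. The trivial upper bound is $\exp(O(N))$. For binary-input channels other than the erasure channel, we remove the logarithmic factor along almost every polarization path.

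## I. Introduction

Arıkan's polar codes [1] reach the symmetric capacity by turning $N$ uses of a channel into $N$ virtual channels. On non-binary alphabets, these channels may polarize to two levels [2] or to several [3]–[5], depending on the operation used.

Code construction requires evaluating the virtual channels, whose output alphabets, as defined, have size exponential in $N$. For the binary erasure channel (BEC), three outputs always suffice [1]. Sakai and Iwata [6, Theorem 1] extended this property, and examples from [3], [4], to a family of channels on $\mathbb Z_q$. With Fujisaki, they later determined the limiting proportions for this family [7]. They also extended the recursion to all sources whose posteriors are uniform on cosets of finite normal subgroups [8]. A vector space version appears in [5].

For other channels one merges outputs approximately [9], [10]. Some merging is lossless: Gulcu, Ye, and Barg [10] unify posteriors that are shifts of one another, and Wang and Li [11] and Jiao et al. [12] count coincidences caused by symmetry. These results do not decide whether further coincidences could keep the alphabets small for some other channel. We know of no earlier lower bound close to exponential for typical virtual channels, even for the binary symmetric channel.

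This paper turns [6, Theorem 1] into a dichotomy for all finite-output channels over finite abelian groups. Theorem 1 shows that, along almost every polarization path, either the erasure recursion eventually applies or the number of distinct posteriors is at least $\exp(N/(\log N)^C)$. Corollary 1 deduces that generalized erasure channels are exactly the channels whose virtual channels stay small. Theorem 2 gives the exact order $\exp(\Theta(N))$ for binary non-erasure channels.

Several ingredients come from elsewhere. Lemma 4 combines the weak polynomial Freiman–Ruzsa theorem [13] with bounds for unit equations [14], following Mudgal [15], who built on work of Chang. Lemma 6 uses the coordinatewise entropy method of Gilmer [16]. We count exceptional primes as in Gallagher's larger sieve [17]. Recovering factors from the prime divisors of their product is familiar from product sets of rationals [18].

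## II. Preliminaries

### A. Discrete memoryless channels and their posteriors

Let $G$ be an abelian group of order $q\ge2$. All channels $W:G\to\mathcal Y$ have finite output alphabets and uniform input. For an output $y$ of positive probability, let $f_y$ be the posterior distribution of the input. Let $\Pi(W)$ be the set of these vectors, and put $M(W):=|\Pi(W)|$. For $\alpha>1$, the $\alpha$-mutual information used in [6] is
$$I_\alpha(W)=\ln q+\frac{\alpha}{\alpha-1}\ln \mathbb E\,\|f_Y\|_\alpha .$$

Merging outputs with equal posteriors leaves $M(W)$ outputs. The channel equivalences of [6], [7], [10] all preserve $I_\alpha$, so by the next lemma none of them does much better.

**Lemma 1.** If $I_\alpha(W')=I_\alpha(W)$ for all $\alpha>1$, then $W'$ has at least $M(W)/q!$ outputs.

*Proof.* Write $\|f\|_\alpha=(\max f)P_f(\alpha)^{1/\alpha}$, where $P_f(\alpha)=\sum_{f(x)>0}(f(x)/\max f)^\alpha$. The function $P_f$ determines $f$ up to a permutation. It therefore suffices to show that the functions $P_k^{1/\alpha}$ are linearly independent when the $P_k$ are distinct.

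On a half-plane where $\operatorname{Re}\alpha$ is large, each $P_k$ is within $1/2$ of a positive integer. There $L_k=\log P_k$ is analytic, bounded, and almost periodic on vertical lines. A relation $\sum_kc_kP_k^{1/\alpha}=0$ continues to this half-plane as
$$\sum_{j\ge0}\frac{Q_j(\alpha)}{j!\,\alpha^j}=0,\qquad Q_j=\sum_kc_kL_k^j.$$
If $Q_0,\dots,Q_{j-1}$ vanish, then $Q_j=O(1/|\alpha|)$, so $Q_j$ vanishes by almost periodicity. Hence all $Q_j$ vanish. At a point where the $L_k$ are distinct, the Vandermonde determinant gives $c_k=0$ for all $k$. ∎

### B. Polar transformations and generalized erasure channels

Fix an integer $\gamma$ coprime to $q$, and define
$$W^+(y_1,y_2,u\mid v)=\tfrac1qW(y_1\mid u+\gamma v)W(y_2\mid v),\qquad W^-(y_1,y_2\mid u)=\sum_vW^+(y_1,y_2,u\mid v).$$
A word $s\in\{-,+\}^n$, read from left to right, gives the virtual channel $W^s$. For independent fair signs $B_1,B_2,\dots$, put $W_n:=W^{B_1\cdots B_n}$.

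For functions on $G$, define
$$(f\circ_-g)(u)=\sum_vf(u+\gamma v)g(v),\qquad (f\circ_+g)(v)=f(\gamma v)g(v).$$
With $\hat f(\chi)=\sum_xf(x)\chi(x)$, the Fourier transform of $f\circ_-g$ is $\hat f(\chi)\hat g(\chi^{-\gamma})$.

For a set $\Pi$ of probability vectors, let $\Pi^-=\{f\circ_-g:f,g\in\Pi\}$. Let $\Pi^+$ consist of the normalizations of the nonzero vectors $v\mapsto f(u+\gamma v)g(v)$, where $f,g\in\Pi$ and $u\in G$. Bayes' rule gives $\Pi(W^\pm)=\Pi(W)^\pm$. In particular,
$$qM(W^\pm)\le (qM(W))^2,\qquad\text{so}\qquad \ln M(W_n)\le2^n\ln(qM(W)).\tag{1}$$

**Definition 1.** A channel is a *generalized erasure channel* if each posterior is uniform on a coset of a subgroup. We write $\varepsilon_H$ for the probability that this subgroup is $H$.

**Proposition 1** ([6, Theorem 1], [8, Theorem 1]). If $W$ is a generalized erasure channel, then so are $W^-$ and $W^+$, with
$$\varepsilon^-_H=\sum_{H_1+H_2=H}\varepsilon_{H_1}\varepsilon_{H_2},\qquad \varepsilon^+_H=\sum_{H_1\cap H_2=H}\varepsilon_{H_1}\varepsilon_{H_2}.$$

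Indeed, $\gamma$ preserves every subgroup, the minus operation adds cosets, and the plus operation intersects them. On $\mathbb Z_q$ these are the gcd and lcm formulas of [6]. Thus $M(W^s)$ never exceeds the number of cosets in $G$.

### C. Two arithmetic results

**Proposition 2** ([13, Theorem 1.3]). There is an absolute constant $C_0$ with the following property. If $S\subset\mathbb Z^D$ is finite and $|S+S|\le t|S|$, then some $S'\subset S$ with $|S'|\ge t^{-C_0}|S|$ has affine dimension at most $C_0\ln t$.

**Proposition 3** ([14, Theorem 1.1]). Let $\Gamma\le(\mathbb C^\times)^k$ have finite rank $r$, and let $c_1,\dots,c_k\in\mathbb C^\times$. The equation $\sum_ic_iz_i=1$ has at most $\exp((6k)^{3k}(r+1))$ solutions $z\in\Gamma$ with no vanishing nonempty subsum.

## III. Channels Outside the Class of Generalized Erasure Channels

**Theorem 1.** There are constants $C,c>0$, depending only on $q$, such that the following holds for every $G$, $\gamma$, and $W$ as in Section II. Almost surely, exactly one of these events occurs:

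- **(A)** $W_n$ is a generalized erasure channel for all large $n$.
- **(B)** $\ln M(W_n)\ge 2^n/n^C$ for all large $n$.

If $W$ is not a generalized erasure channel, then (B) has probability at least $c$. If moreover $\gamma=1$, then (B) has probability one.

*Proof of Theorem 1.* The events are disjoint, because $M(W_n)$ is bounded under (A). The proof has five parts. The first two produce $\exp(2^{\delta n})$ posteriors in general position, for a small $\delta>0$. The other three use prime factorization to raise $2^{\delta n}$ to $2^n/n^C$.

### A. First part: A nonuniform posterior supported on a coset

Call a probability vector *mixed* if it is not uniform on a coset. Let $H_f$ be the subgroup generated by the differences of points in the support of $f$. Then $|\hat f(\chi)|=1$ exactly when $\chi$ is trivial on $H_f$. Hence $f$ is mixed exactly when $0<|\hat f(\chi)|<1$ for some $\chi$.

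**Lemma 2.** If $\Pi$ contains a mixed vector, then for some word $w$ of length at most $3q+2$, the set $\Pi^w$ contains a mixed vector whose support is a coset.

*Proof.* Let $T(\Pi)$ be the union of the supports of the $\hat f$ with $f\in\Pi$. It contains the trivial character and is closed under inversion. Let $D(\Pi)=\{x-y: f(x)f(y)>0\text{ for some }f\in\Pi\}$.

*Step 1: if $\Pi$ contains a mixed vector and $T(\Pi)$ is closed under $\chi\mapsto\chi^\gamma$, then $q+1$ minus steps suffice.* Let $r<q$ be the order of $-\gamma$ modulo $q$. Choose $f_0\in\Pi$ and $\chi$ with $0<|\hat f_0(\chi)|<1$. For $0<j<r$, choose $f_j\in\Pi$ with $\hat f_j(\chi^{(-\gamma)^j})\neq0$. After $q+1$ minus steps we can obtain the law of
$$\sum_{\omega\in\{0,1\}^{q+1}}(-\gamma)^{|\omega|}X_\omega,$$
where the $X_\omega$ are independent with laws $f_{|\omega|\bmod r}$. Its Fourier coefficient at $\chi$ has modulus in $(0,1)$. Each residue of $|\omega|$ modulo $r$ occurs at least $q$ times, and a sum of at least $q$ copies of a nonempty set is a coset. So the support is a coset.

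*Step 2.* Let $g_0\in\Pi$ be mixed, and put $g_{i+1}=g_i\circ_-g_i$. All the $H_{g_i}$ equal one subgroup $H$. As in Step 1, the support of $g_{q+1}$ is a coset, so we are done if $g_{q+1}$ is mixed. Otherwise some $g=g_i$ is mixed while $g_{i+1}$ is not. Then $\hat g(\chi)\hat g(\chi^{-\gamma})=0$ whenever $\chi$ is nontrivial on $H$.

We now use Galois conjugation, in the spirit of Tijdeman's dilation theorem for tilings [19]. Take a field automorphism $\varphi$ of $\mathbb C$ with $\varphi(\zeta^\gamma)=\zeta$ for all $q$-th roots of unity $\zeta$. The function
$$u\mapsto\sum_vg(u+v)\,\varphi(g(v))$$
is supported in $H$, has sum $1$, and has Fourier transform $\hat g(\chi)\varphi(\hat g(\chi^{-\gamma}))$. It is therefore uniform on $H$. Thus $D(\{g\})=H$.

*Step 3.* Put $\Pi_0=\{g\}$ and $\Pi_{i+1}=\Pi_i^+$. We have
$$D(\Pi_{i+1})=\{a:a,\gamma a\in D(\Pi_i)\},\qquad T(\Pi_{i+1})=\{\psi^\gamma\chi:\psi,\chi\in T(\Pi_i)\}.$$
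The second identity holds because $f(u+\gamma v)f'(v)$ has the two-variable transform $\hat f(\psi)\hat f'(\chi\psi^{-\gamma})$. Hence $D(\Pi_i)=H$ for all $i$. The sets $T(\Pi_i)$ increase, so $T(\Pi_{i+1})=T(\Pi_i)$ for some $i\le q$, and this set is closed under $\chi\mapsto\chi^\gamma$. If $\Pi_i$ contains a mixed vector, apply Step 1.

Otherwise, for some $j<i$, the set $\Pi_j$ contains a mixed vector $h$ and $\Pi_{j+1}$ contains none. Suppose $h(x),h(x+a)>0$. Since $a\in H=D(\Pi_{j+1})$, some member of $\Pi_{j+1}$ is positive on a whole coset of $\langle a\rangle$. The same is then true of some $f\in\Pi_j$. Let $z$ minimize $f$ on that coset.

The vector $v\mapsto f(z+\gamma(v-x))h(v)$ is a multiple of a member of $\Pi_{j+1}$, and it is positive at $x$ and $x+a$. So $f(z)h(x)=f(z+\gamma a)h(x+a)$, which gives $h(x)\ge h(x+a)$. By symmetry, $h$ is constant on its support, and hence rational. The numbers $\hat h(\chi)$ and $\hat h(\chi^\gamma)$ are then Galois conjugates, so Step 1 applies to $\{h\}$. ∎

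### B. Second part: Posteriors in general position

Let $\Omega$ be an abelian group of order $d\ge2$, where $d\mid q$. We consider finite sets $P$ of strictly positive vectors in $\mathbb R^\Omega$, with the following notation.

- $P[\sigma]=\{f\circ_\sigma g:f,g\in P\}$, and $P[w]$ is the iterate along a word $w$.
- $P^{(L)}$ is the set of pointwise products of $L$ members of $P$.
- $a(P)$ is the largest size of a subset in *general position*, meaning that any $d$ or fewer of its members are linearly independent.
- $\rho_{xy}(f)=f(x)/f(y)$.

We first note that
$$a(P[+^R])\ge a(P^{(R)}),\qquad\text{and}\qquad a(P[\sigma])\ge a(P)\ \text{ if }a(P)>d^2.\tag{2}$$
For the first inequality, $R$ plus steps produce $\prod_{\omega\in\{0,1\}^R}f_\omega(\gamma^{|\omega|}v)$. Varying only the $R$ factors with $|\omega|=1$ gives an invertible linear image of $P^{(R)}$. For the second, each Fourier coefficient vanishes on at most $d-1$ members of a set in general position. So some $g\in P$ has no zero Fourier coefficient, and $f\mapsto f\circ_\sigma g$ is invertible.

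**Lemma 3.** If $|\rho_{xy}(P)|\ge Q$ for all $x\ne y$, then $a(P^{(d^3)})\ge(Q^{2^{-d}}/2)^{1/(d-1)}$.

*Proof.* For each pair $x\neq y$, take a random member of $P$ whose ratio $\rho_{xy}$ is uniform on $\rho_{xy}(P)$. Multiply these independent members, padding with fixed factors, to get $Z\in P^{(d^2)}$. Every ratio $\rho_{xy}(Z)$ with $x\ne y$ has atoms at most $1/Q$.

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. Let $p_t$ be the supremum of $\Pr(\ell(Z_1\cdots Z_t)=0)$ over nonzero linear forms $\ell$ with at most $t$ nonzero coefficients. A form with one nonzero coefficient never vanishes here, so $p_1=0$.

Suppose $\ell$ involves the coordinates $x\ne y$, and put $Y=Z_1\cdots Z_{t-1}$. By Cauchy–Schwarz, with independent copies $Z,Z'$,
$$\Pr(\ell(YZ)=0)^2\le\Pr(\ell(YZ)=\ell(YZ')=0).$$
On the latter event, the form $Y\mapsto\ell\big(Y(Z'(x)Z-Z(x)Z')\big)$ vanishes. This form has at most $t-1$ nonzero coefficients, and it is nonzero unless $\rho_{xy}(Z)=\rho_{xy}(Z')$. Thus $p_t^2\le1/Q+p_{t-1}$, and induction gives $p_t\le2Q^{-2^{-t}}$.

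If $A\subset P^{(d^3)}$ is maximal in general position, then at most $|A|^{d-1}$ hyperplanes cover $P^{(d^3)}$. Hence $|A|^{d-1}p_d\ge1$. ∎

**Lemma 4.** For each $E\ge1$ there are $L$ and $a_1$, depending only on $d$ and $E$, with the following property. If $A$ is a set of $a\ge a_1$ positive vectors in general position, then $|\rho_{xy}(A[-]^{(L)})|\ge a^E$ for all $x\neq y$.

*Proof.* Implied constants in this proof depend only on $d$. Let $L=2^k$ and $t=a^{E/k}$, with $a$ so large that $t\ge2$. Put $R=\rho_{xy}(A[-])$, and suppose that $|R^{(L)}|<a^E$. Then $|SS|\le t|S|$ for some $S=R^{(2^i)}$ with $i<k$.

The positive reals form a torsion-free group. By Proposition 2, some $S'\subset S$ with $|S'|\ge t^{-C_0}|S|$ lies in one coset of a group $\Gamma$ of rank $O(\ln t)$. Since $|SS'|\le t|S|$, the set $S$ meets at most $t^{C_0+1}$ cosets of $\Gamma$. So does $R$, because $S$ contains a dilate of $R$.

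At most $d-1$ members of $A$ are invariant under translation by $\gamma^{-1}(x-y)$. Choose distinct non-invariant members $b_1,\dots,b_{2d-1}$. For every real $z$, the linear form
$$\ell_{i,z}(f)=(f\circ_-b_i)(x)-z\,(f\circ_-b_i)(y)$$
is nonzero. Otherwise, summing its coefficients would give $z=1$, and $b_i$ would be invariant. Put $z_i(f)=\rho_{xy}(f\circ_-b_i)$. Pass to a subset $A'\subset A$ of size at least $at^{-O(1)}$ on which each $z_i$ stays in one coset of $\Gamma$.

Let $I$ be a set of $d$ indices. The determinant of the forms $\ell_{i,z_i}$, $i\in I$, has degree at most one in each $z_i$. Its constant term is $\pm\det(b_i)_{i\in I}\ne0$. It vanishes at $z_i=z_i(f)$, since then all the forms vanish at $f$. Thus every $f\in A'$ satisfies one fixed equation
$$\sum_{\emptyset\ne J\subset I}c_J\prod_{i\in J}z_i(f)=1.$$
A minimal subsum equal to $1$ has no vanishing subsum. By Proposition 3, there is therefore a list of $t^{O(1)}$ pairs $(J,\xi)$ such that each $f\in A'$ satisfies $\prod_{i\in J}z_i(f)=\xi$ for some pair on the list.

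Pigeonholing over all $I$, we find $A''\subset A'$ of size at least $at^{-O(1)}$ such that every $I$ contains a nonempty $J$ for which $\prod_{i\in J}z_i$ is constant on $A''$.

Fix $f'\in A''$, and let $f\in A''$. Any $d$ of the $2d-1$ numbers $\ln(z_i(f)/z_i(f'))$ contain a nonempty subfamily with sum zero. So at most $d-1$ of them are positive and at most $d-1$ are negative, and one is zero. Hence $A''$ is covered by the $2d-1$ hyperplanes $\ell_{i,z_i(f')}=0$. This gives $a\le2d^2a^{O(E/k)}$, which is false if first $k$ and then $a_1$ is chosen large. ∎

Take $E=2^{d+1}d$. By (2) and Lemmas 3 and 4, there are integers $R$ and $a_*>d^2$, depending only on $d$, such that
$$a(P[-+^R])\ge a(P)^2\qquad\text{whenever }a(P)\ge a_*.\tag{3}$$

For subgroups $K\subsetneq H\le G$, regard functions on $\Omega=H/K$ as $K$-invariant functions on $G$ supported in $H$. Call $W$ *seeded* if, for some such $\Omega$, there is a set $A$ of $a_*$ positive vectors in general position, each a multiple of a translate of a posterior of $W$.

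Both operations take translates of posteriors to multiples of translates of posteriors of the transformed channel. For a seeded channel, therefore,
$$M(W^w)\ge q^{-1}\,\#\{\text{rays spanned by members of }A[w]\}.\tag{4}$$

Suppose $W$ is not a generalized erasure channel. Take the vector $f$ of Lemma 2, translated to have a subgroup $H$ as its support. Let $K\subsetneq H$ be its group of periods, and let $P$ be the set of its translates on $H/K$. For $x\ne y$, the ratio $\rho_{xy}$ is nonconstant on $P$, since otherwise $x-y$ would be a period. It therefore takes more than $L$ values on $P^{(L)}$. By Lemma 3 and (2), $W^w$ is seeded for some word $w$ of length at most $k_0=k_0(q)$.

Consequently, the first time $n_*$ at which $W_n$ is seeded or is a generalized erasure channel is almost surely finite. A seeded channel is not a generalized erasure channel. By Proposition 1, if $W$ is not a generalized erasure channel, then $W_{n_*}$ is seeded with probability at least $2^{-k_0}$. If $\gamma=1$ and $f$ is mixed, then so are the normalization of $f^2$ and the vector with transform $|\hat f|^2$. In that case the probability is one.

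It remains to prove (B) almost surely for a seeded channel. Constant factors, such as those from (4) and from the shift by $n_*$, will be absorbed by increasing $C$.

### C. Third part: Reduction modulo primes

We may assume that the entries of $A$ are real algebraic integers. Indeed, their polynomial relations over $\mathbb Q$ form a finitely generated ideal. By Tarski's transfer principle, these relations have a real algebraic solution that is still positive and in general position. Every proportionality among the members of $A[w]$ persists for this solution, so the number of rays cannot increase. Finally, clear denominators.

Put $A_n=A[B_1\cdots B_n]$, and let $\mu_n=O(2^n)$ be the logarithm of its number of rays. Apply (2), (3), and the strong law of large numbers to disjoint blocks of $R+1$ signs. Apply the Borel–Cantelli lemma to runs of equal signs. We obtain $\delta=\delta(d)\in(0,1)$ such that almost surely, for all large $n$,
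$$a(A_n)\ge\exp(2^{\delta n}),\qquad\text{and every run in }B_1,\dots,B_n\text{ has length at most }3\log_2n.\tag{5}$$
Fix such a sign sequence. From now on, implied constants and the meaning of "large" may depend on it and on $A$.

The *$+$-coordinates* of a vector are its values, and its *$-$-coordinates* are its Fourier coefficients. Let $\mathbb K$ be a number field containing the entries of $A$ and the $d$-th roots of unity. By induction, all conjugates of all coordinates of members of $A_n$ have modulus at most $\exp(O(2^n))$. Let $\xi\ne0$ be such a coordinate, or a determinant of $d$ members of $A_n$. Taking norms gives
$$\sum_{\mathfrak p}v_{\mathfrak p}(\xi)=O(2^n),\qquad\text{and}\qquad\big|\ln|\xi'|\big|=O(2^n)\text{ for each conjugate }\xi'.\tag{6}$$

Let $\mathfrak p$ be a prime ideal of the integers of $\mathbb K$ with $d\notin\mathfrak p$. We allow $\mathfrak p=0$, with residue field $\mathbb K$. To reduce a nonzero vector $f$, scale it so that its values are $\mathfrak p$-integral and one of them is a unit. This gives a projective point $\bar f$ over the residue field.

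Call a point *$\sigma$-invertible* if none of its $\sigma$-coordinates is zero, and *regular* if it is invertible for both signs. We use three facts.

1. In $\sigma$-coordinates, $\circ_\sigma$ is coordinatewise multiplication after a permutation of one argument. So multiplication by a $\sigma$-invertible point is a linear bijection.
2. The Fourier matrix and its inverse have no zero entry modulo $\mathfrak p$. So for $\tau\ne\sigma$, each $\tau$-coordinate of $f\circ_\sigma g$ is a nondegenerate bilinear form.
3. If $\bar f\circ_\sigma\bar g\ne0$, it is the reduction of $f\circ_\sigma g$. In particular, this reduction is $\sigma$-invertible if both factors are, and is not if exactly one factor is.

For a random ray $F$, let $\beta_{\mathfrak p}(F)=\sup_{\ell\ne0}\Pr(\ell(\bar F)=0)$, where $\ell$ ranges over linear forms on the residue field. If $F,F'$ are independent and $\Phi$ is a nonzero bilinear form, then conditioning on $F'$ gives
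$$\Pr(\Phi(\bar F,\bar F')=0)\le\beta_{\mathfrak p}(F)+\beta_{\mathfrak p}(F').\tag{7}$$

A *chain* $F_m,F_{m+1},\dots$ starts from a random ray of $A_m$ and continues by $F_{i+1}=F_i\circ_{B_{i+1}}F_i'$, where $F_i'$ is an independent copy of $F_i$. By (7), $\beta_{\mathfrak p}$ at most doubles at each step. The next lemma shows that sign changes prevent this doubling from accumulating.

**Lemma 5.** For all large $j$, uniformly over chains, ideals $\mathfrak p$, and $m\le i\le j$,
$$\beta_{\mathfrak p}(F_i)\le j^8\beta_{\mathfrak p}(F_m).$$

*Proof.* Write $\beta_i=\beta_{\mathfrak p}(F_i)$ and $\sigma=B_{i+1}$, and put
$$\theta_i=\sup_{\ell\ne0}\Pr(\ell(\bar F_i)=0,\ \bar F_i\text{ regular}),\qquad u_i=\theta_i+2d^2\beta_i^2.$$
For $\ell\ne0$, we claim that
$$\Pr(\ell(\bar F_{i+1})=0,\ \bar F_{i+1}\ \sigma\text{-invertible})\le d^2\beta_i^2+\theta_i+2d\beta_i^2\le u_i.\tag{8}$$
The first term covers the event that neither factor is $\sigma$-invertible. By fact 3, the only other possibility is that both are. If $\bar F_i$ is regular, conditioning on $F_i'$ gives the term $\theta_i$. The point $\bar F_i$ fails to be regular with probability at most $2d\beta_i$, and then conditioning on $F_i$ gives a further factor $\beta_i$. This proves (8), and so $\theta_{i+1}\le u_i$.

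For $\tau\ne\sigma$, fact 2 and the same split show that each $\tau$-coordinate of $\bar F_{i+1}$ vanishes with probability at most $u_i$. Combining this with (8) at the next step gives
$$\beta_{i+2}\le u_{i+1}+2du_i\qquad\text{if }B_{i+1}\ne B_{i+2}.\tag{9}$$

Put $\Lambda=5dj^3$, and suppose first that $2d^2j\Lambda^2\beta_m\le1$. We show by induction that $\beta_i\le\Lambda\beta_m$. As long as this bound holds and $i<j$, we have
$$u_i\le\beta_m+2d^2j\Lambda^2\beta_m^2\le2\beta_m.$$
By (9), the value after the first step of a new run is at most $5d\beta_m$. By (5), it grows by a factor of at most $j^3$ within a run. The same holds for the initial run, which starts from $\beta_m$. This completes the induction.

In the remaining case, $\beta_i\le1<50d^4j^7\beta_m$. ∎

### D. Fourth part: The entropy nearly doubles

Let $\mathsf H$ denote entropy in nats, and let $h$ be the binary entropy function.

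**Lemma 6.** Let $X,X'$ be independent, finitely supported random vectors in $\mathbb Z^D$. Suppose that each of their coordinates is nonzero with probability at most $\eta\in(0,1)$. Then
$$\mathsf H(X\mid X+X')\le\frac{8\,(\mathsf H(X)+\mathsf H(X'))}{\ln(1/\eta)}.$$

*Proof.* By the chain rule, the left side is at most $\sum_i\mathsf H(X_i\mid X_i+X_i',X_{<i},X'_{<i})$. Fix $i$ and condition on the two pasts. Let $p,p'$ be the conditional probabilities that $X_i,X_i'$ are nonzero, and let $b,b'$ be their conditional entropies. Let $\lambda$ be the remaining entropy of $X_i$ given the sum. Then $\lambda\le\min(b,b')$.

Put $\omega=\sqrt\eta$. By Markov's inequality and the independence of the pasts, the events $p>\omega$ and $p'>\omega$ contribute at most $\omega\,\mathbb E(b+b')$ to $\mathbb E\lambda$.

If $p,p'\le\omega$, reveal whether both coordinates are nonzero. If they are not, a zero sum determines $X_i$, and a nonzero sum leaves two choices. Since $p\,\mathsf H(X_i\mid X_i\ne0)\le b$, we get
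$$\lambda\le h(pp')+(p+p')\ln2+p'b.$$
Now $h(pp')\le2\sqrt{pp'}\le p+p'$. Also $p\ln(1/\omega)\le b$, and likewise for $p'$. Altogether,
$$\mathbb E\lambda\le\Big(2\omega+\frac2{\ln(1/\omega)}\Big)\mathbb E(b+b')\le\frac{8\,\mathbb E(b+b')}{\ln(1/\eta)}.$$
Summing over $i$ proves the lemma. ∎

For a chain, let $e_{\mathfrak p,j}$ be the probability that $\bar F_j$ is not $B_{j+1}$-invertible modulo $\mathfrak p$.

**Lemma 7.** Let $\mathcal S$ be a finite set of nonzero primes not dividing $d$. Suppose that $e_{0,j}\le2^{-j}$, and that $e_{\mathfrak p,j}\le\eta\in(0,1)$ for all other nonzero primes $\mathfrak p\nmid d$. Then
$$\mathsf H(F_{j+1})\ge\Big(2-\frac{16}{\ln(1/\eta)}\Big)\mathsf H(F_j)-O(j)-\sum_{\mathfrak p\in\mathcal S}\big(h(e_{\mathfrak p,j})+O(j)\,e_{\mathfrak p,j}\big).$$

*Proof.* We have $\mathsf H(F_{j+1})=2\mathsf H(F_j)-\mathsf H(F_j,F_j'\mid F_{j+1})$. Write $F_j$ and $F'_j$ in $B_{j+1}$-coordinates, permuted as in fact 1. Divide each by its coordinate at $0$, or at the trivial character, which is positive. Replace any resulting vector that has a zero entry by $(1,\dots,1)$. This defines independent vectors $U,U'$.

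A replacement occurs with probability at most $2^{1-j}$. When none occurs, $F_{j+1}$ determines $UU'$, and the pair $(U,UU')$ determines $(F_j,F_j')$. Since $\mu_j=O(2^j)$,
$$\mathsf H(F_j,F_j'\mid F_{j+1})\le O(1)+\mathsf H(U\mid UU').$$

Let $X,X'$ list the valuations of the entries of $U,U'$ at the nonzero primes $\mathfrak p\notin\mathcal S$ not dividing $d$. Only finitely many primes occur. Then
$$\mathsf H(U\mid UU')\le\mathsf H(X\mid X+X')+\mathsf H(U\mid X).$$
All valuations of $U$ at $\mathfrak p$ vanish outside an event of probability $e_{\mathfrak p,j}$, and likewise for $U'$. So Lemma 6 bounds the first term by $16\mathsf H(F_j)/\ln(1/\eta)$.

By (6), the valuations of $U$ at one prime take $2^{O(j)}$ values. Their entropy is thus at most $h(e_{\mathfrak p,j})+O(j)e_{\mathfrak p,j}$ for $\mathfrak p\in\mathcal S$, and $O(j)$ for $\mathfrak p\mid d$. Once all valuations are known, each entry of $U$ is determined up to a unit whose conjugates have logarithmic size $O(2^j)$. By Dirichlet's unit theorem, there are $2^{O(j)}$ such units. This bounds $\mathsf H(U\mid X)$ as required. ∎

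### E. Fifth part: Completion of the proof

**Lemma 8.** There is $c_0\in(0,1)$, depending only on $d$, with the following property. For every large $n$ with $B_{n+1}\ne B_{n+2}$, there is a chain $F_{n+2},\dots,F_{3n}$ with $\beta_0(F_{n+2})\le e^{-n^3}$ and
$$\mathsf H(F_j)\ge c_0\,2^{j-n}\mu_n\qquad(n+2\le j\le3n).$$

*Proof.* We first build an auxiliary chain that is concentrated modulo only a few primes. Let $k=\lfloor\sqrt n\rfloor$. By (5), $A_k$ has a subset in general position of size $a\ge e^{2n^3}$. Let $Y_k$ be uniform on this subset, and continue it as a chain. Then $\beta_0(Y_k)\le d/a$.

Let $\Delta$ be the determinant of $d$ independent copies of $Y_k$. For $\mathfrak p\neq0$,
$$\beta_{\mathfrak p}(Y_k)^d\le\Pr(\Delta\in\mathfrak p)\le d^2/a+\Pr(0\ne\Delta\in\mathfrak p).$$
By (6), the last probabilities sum to $O(2^k)$. Put $\eta_0=2^{-\delta n/(4d)}$, and let $\mathcal S$ be the set of nonzero primes with $\beta_{\mathfrak p}(Y_k)>\eta_0$. It follows that
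$$|\mathcal S|=O(2^{\sqrt n+\delta n/4}).$$

Let $Z$ be uniform on the rays of $A_n$, and write $\sigma=B_{n+1}$ and $\tau=B_{n+2}$. With independent copies of $Z$, $Y_n$, and $Y_{n+1}$, define
$$F_{n+2}=(Z\circ_\sigma Y_n)\circ_\tau Y_{n+1}.$$
By Lemma 5 with $\mathfrak p=0$, both $Y_n$ and $Y_{n+1}$ are regular over $\mathbb K$ with probability at least $1/2$. In that case the map $Z\mapsto F_{n+2}$ is injective. Hence
$$\mathsf H(F_{n+2})\ge\mu_n/2\ge2^{\delta n-1}.$$

Modulo $\mathfrak p$, for any $z\ne0$ and $\ell\ne0$, the bilinear form $(y,y')\mapsto\ell((z\circ_\sigma y)\circ_\tau y')$ is nonzero. To see this, choose $y$ so that $z\circ_\sigma y$ has exactly one nonzero $\sigma$-coordinate. This vector is $\tau$-invertible by fact 2. Now (7), fact 3, and two applications of Lemma 5 give
$$\beta_{\mathfrak p}(F_j)\le n^{O(1)}\beta_{\mathfrak p}(Y_k)\qquad(n+2\le j\le3n).$$

In particular $\beta_0(F_j)\le e^{-n^3}$, and Lemma 7 applies with $\eta=\sqrt{\eta_0}$. With $C_1=128d/(\delta\ln2)$, it gives
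$$\mathsf H(F_{j+1})\ge(2-C_1/n)\mathsf H(F_j)-2^{\delta n/2}.$$
By induction the entropies increase, so the last term is at most $\mathsf H(F_j)/n$. Multiplying over at most $2n$ steps proves the lemma with $c_0=e^{-2(C_1+1)}/8$. ∎

Choose a large $n_0$ to which Lemma 8 applies. Let $n_{i+1}$ be the least $n\ge2n_i$ with $B_{n+1}\ne B_{n+2}$. By (5), $n_{i+1}+2\le3n_i$, so the intervals $[n_i+2,3n_i]$ cover all large integers. Since $\mu_j\ge\mathsf H(F_j)$, every $j$ in the $i$-th interval satisfies
$$2^{-j}\mu_j\ge c_0^{\,i+1}2^{-n_0}\mu_{n_0},\qquad i\le\log_2j.$$
Thus $\mu_j$ is at least a constant multiple of $2^jj^{-\log_2(1/c_0)}$. Let $C$ be the maximum of $1+\log_2(1/c_0)$ over the divisors $d\ge2$ of $q$. Then $\mu_j\ge2^j/j^C$ for large $j$, with room for constant factors, and (4) gives (B). This completes the proof of Theorem 1. ∎

**Corollary 1.** For $G$, $\gamma$, and $W$ as in Section II, the following are equivalent.

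1. $W$ is a generalized erasure channel.
2. $\sup_sM(W^s)<\infty$.
3. For some $\lambda<1$ and infinitely many $n$, each $W^s$ with $|s|=n$ has the same values $I_\alpha$, $\alpha>1$, as some channel with at most $\exp(2^{\lambda n})$ outputs.

If these conditions fail, the proportion of $s\in\{-,+\}^n$ with $\ln M(W^s)\ge2^n/n^C$ has lower limit at least $c$. It tends to one if $\gamma=1$.

*Proof.* Proposition 1 gives $1\Rightarrow2$, and merging equal posteriors gives $2\Rightarrow3$. If condition 1 fails, then Theorem 1 and Fatou's lemma give the statement about proportions. Lemma 1 then rules out condition 3. ∎

**Example 1.** For general $\gamma$, event (B) need not have probability one. Let $G=\mathbb Z_5$ and $\gamma=2$, and let $W$ add noise that is uniform on $\{0,1\}$. This is not a generalized erasure channel. However, $D(\Pi(W))=\{0,\pm1\}$ gives $D(\Pi(W^+))=\{0\}$, so $W^+$ is noiseless.

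### F. Special case: the input alphabet is binary

For $q=2$, a generalized erasure channel is a BEC up to the merging of outputs.

**Theorem 2.** Let $W$ be a binary-input, finite-output channel that is not a BEC in this sense. Then, almost surely, $2^{-n}\ln M(W_n)$ converges to a finite, strictly positive limit.

*Proof of Theorem 2.* By (1), the sequence $2^{-n}\ln(2M(W_n))$ is nonincreasing, so the limit exists. To prove that it is positive, we continue in the seeded setting above, with $d=2$ and $\gamma=1$. Hyperplanes are now points of the projective line, and exactly four points are not regular.

Put $\kappa_{\mathfrak p}(F)=\Pr(\bar F=\bar F')$ for an independent copy $F'$. Then $\beta_{\mathfrak p}^2\le\kappa_{\mathfrak p}\le\beta_{\mathfrak p}$.

*Step 1: collision probabilities.* For every chain, all large $j$, and $m\le i\le j$, we claim that
$$\kappa_{\mathfrak p}(F_i)\le j^{34}\kappa_{\mathfrak p}(F_m).\tag{10}$$
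Write $\kappa=\kappa_{\mathfrak p}(F_m)$. We may assume that $\kappa\le j^{-34}$. Lemma 5 gives $\beta_i\le j^8\sqrt\kappa$.

Let $r_i$ be the $\ell^2$ norm of the law of $\bar F_i$ restricted to regular points. The $B_{i+1}$-invertible points form a group, and the two nonregular points in this group have mass at most $2\beta_i$. Both factors lie outside the group with probability at most $4\beta_i^2$. Young's convolution inequality and fact 3 give
$$r_{i+1}\le r_i+2\beta_i(r_i+2\beta_i)+4\beta_i^2.$$
Here $\prod_i(1+2\beta_i)\le2$ and $\sum_i8\beta_i^2\le8\sqrt\kappa$, so $r_i\le18\sqrt\kappa$. Since $\kappa_{\mathfrak p}(F_i)\le r_i^2+4\beta_i^2$, the claim follows.

We also have
$$e_{\mathfrak p,i}\le\begin{cases}2\kappa_{\mathfrak p}(F_{i-1})&\text{if }B_i\ne B_{i+1},\\ 2e_{\mathfrak p,i-1}&\text{if }B_i=B_{i+1}.\end{cases}\tag{11}$$
The first bound follows from fact 2 and Cauchy–Schwarz, because the zeros of a nondegenerate bilinear form make up the graph of a bijection of the projective line. The second follows from fact 3.

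*Step 2: extending a chain.* Call a chain $F_t,\dots,F_{2t}$ *$(t,b)$-good* if
$$\kappa_0(F_t)\le e^{-t^2}\qquad\text{and}\qquad\mathsf H(F_{2t})\ge b\,2^{2t}.$$
We show that, for large $t$ and $b\ge t^{-C-1}$, such a chain yields a $(2t,b(1-O(1/t)))$-good chain.

Write $H_*=\mathsf H(F_{2t})$. Let $\mathcal E$ be the event that $F_{2t}$ takes a value of probability at most $e^{-(1-1/t)H_*}$. Splitting the entropy according to $\mathcal E$ gives
$$H_*\le(1-1/t)H_*+\Pr(\mathcal E)\mu_{2t}+1,$$
so $\Pr(\mathcal E)\ge t^{-O(1)}$.

Start a new chain from $F_{2t}$ conditioned on $\mathcal E$, and call it $F^*_{2t},\dots,F^*_{4t}$. The atoms of $F^*_{2t}$ are at most $e^{-(1-2/t)H_*}$. Hence
$$\mathsf H(F^*_{2t})\ge(1-2/t)H_*,\qquad \kappa_0(F^*_{2t})\le e^{-4t^2}.$$
The conditioning multiplies each $\kappa_{\mathfrak p}$ and each $e_{\mathfrak p,2t}$ by at most $t^{O(1)}$. By (5), (10), and (11), the new chain therefore satisfies
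$$e_{\mathfrak p,j}\le t^{O(1)}\kappa_{\mathfrak p}(F_t)\qquad(2t\le j<4t).$$

Let $\mathcal S$ be the set of nonzero odd primes with $\kappa_{\mathfrak p}(F_t)>2e^{-t^2}$. Let $\Delta$ be the determinant of two independent copies of $F_t$, represented by vectors in $A_t$. Then
$$\kappa_{\mathfrak p}(F_t)\le e^{-t^2}+\Pr(0\ne\Delta\in\mathfrak p),$$
so (6) gives $\sum_{\mathfrak p\in\mathcal S}\kappa_{\mathfrak p}(F_t)=O(2^t)$. For $\mathfrak p\in\mathcal S$, the bound $h(x)\le x\ln(e/x)$ gives $h(e_{\mathfrak p,j})\le t^{O(1)}\kappa_{\mathfrak p}(F_t)$.

Lemma 7 applies with $\eta=e^{-t^2/2}$ and yields
$$\mathsf H(F^*_{j+1})\ge(2-32/t^2)\mathsf H(F^*_j)-t^{O(1)}2^t\ge(2-33/t^2)\mathsf H(F^*_j).$$
The last step uses $\mathsf H(F_j^*)\ge2^{2t}t^{-O(1)}$, which holds inductively. Multiplying over $2t$ steps proves the assertion.

*Step 3.* Lemma 8 with $t=n+2$, together with $\mu_n\ge2^n/n^C$, gives a $(t,2t^{-C-1})$-good chain for arbitrarily large $t$. Apply Step 2 at $t,2t,4t,\dots$. For large $t$, the product of all the loss factors is at least $1/2$, so the hypothesis on $b$ persists. Thus $2^{-j}\mu_j\ge t^{-C-1}$ for all $j=2^it$ with $i\ge1$. By (4), the limit is positive. ∎

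## IV. Conclusion

For finite-output channels over a finite abelian group and the kernel $(u_1+\gamma u_2,u_2)$, the property of having boundedly many outputs at every level characterizes the generalized erasure channels. For every other channel, a positive proportion of the virtual channels need between $\exp(N/(\log N)^{O(1)})$ and $\exp(O(N))$ outputs. For binary inputs the upper order is attained along almost every path. We have not removed the logarithmic factor for $q>2$. The bounds concern exact representations of virtual channels, and place no restriction on approximate constructions such as [9], [10].

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[2] E. Şaşoğlu, E. Telatar, and E. Arıkan, "Polarization for arbitrary discrete memoryless channels," *Proc. IEEE ITW*, 2009.

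[3] W. Park and A. Barg, "Polar codes for $q$-ary channels, $q=2^r$," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] A. G. Sahebi and S. S. Pradhan, "Multilevel channel polarization for arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] R. Nasser and E. Telatar, "Polar codes for arbitrary DMCs and arbitrary MACs," arXiv:1311.3123.

[6] Y. Sakai and K. Iwata, "A generalized erasure channel in the sense of polarization for binary erasure channels," *Proc. IEEE ITW*, 2016, arXiv:1604.04413.

[7] Y. Sakai, K. Iwata, and H. Fujisaki, "Modular arithmetic erasure channels and their multilevel channel polarization," arXiv:1804.09016.

[8] Y. Sakai, K. Iwata, and H. Fujisaki, "Countably infinite multilevel source polarization for non-stationary erasure distributions," arXiv:1904.11721.

[9] I. Tal and A. Vardy, "How to construct polar codes," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

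[10] T. C. Gulcu, M. Ye, and A. Barg, "Construction of polar codes for arbitrary discrete memoryless channels," arXiv:1603.05736.

[11] Q. Wang and L. Li, "On the symmetry of polar codes for symmetric binary-input discrete memoryless channels," arXiv:1504.04934.

[12] Y. Jiao, X. Cheng, Y. Tang, and M. Xu, "On the synthetic channels in polar codes over binary-input discrete memoryless channels," arXiv:2506.04163.

[13] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025, arXiv:2311.05762.

[14] J.-H. Evertse, H. P. Schlickewei, and W. M. Schmidt, "Linear equations in variables which lie in a multiplicative group," *Ann. of Math.*, vol. 155, 2002.

[15] A. Mudgal, "An Elekes–Rónyai theorem for sets with few products," *Int. Math. Res. Not.*, 2024.

[16] J. Gilmer, "A constant lower bound for the union-closed sets conjecture," arXiv:2211.09055.

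[17] P. X. Gallagher, "A larger sieve," *Acta Arith.*, vol. 18, 1971.

[18] J. Cilleruelo, "A note on product sets of rationals," arXiv:1405.1187.

[19] R. Tijdeman, "Decomposition of the integers as a direct sum of two subsets," in *Number Theory (Paris, 1992–1993)*, Cambridge Univ. Press, 1995.
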